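# Step Ahead Provably Beats Local Error Feedback: Nearly Tight Worst-Case Test Error on Convex Losses with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-ahead error feedback (SAEF) was designed to remove the gradient mismatch of local error feedback (EF), yet the two methods have the same known convergence rate. We show that their worst-case test errors differ polynomially. We consider convex losses with Lipschitz value, gradient and Hessian. A group of $K\le T^{1/3}$ workers runs $T$ steps of constant-step SGD, without momentum, on $n$ shared samples. The messages to the server pass through a $\delta$-approximate compressor, with $\delta$ fixed.

After at least $6\log n$ epochs, with the best step size, the worst-case excess risk is $\Theta(n^{-1/2}+T^{-4/7})$ for SAEF and $\tilde\Theta(n^{-1/2}+K^{-1/10}T^{-1/2})$ for EF. For $K\le n^{1/8}$, and up to logarithms, SAEF therefore has speedup $K$ while EF has speedup $K^{1/5}$. The matching lower bounds use tailored compressors and exponential dimension. A smaller polynomial gap remains in nearly linear dimension.

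We also separate the methods under Top-$k$ compression itself. At step size $\sqrt{K/T}$, EF can end at expected distance $\tilde\Omega((K^3/T)^{1/4})$ from the full-precision model, whereas SAEF stays within $O((K^3/T)^{1/2})$.

## 1 Introduction

Data-parallel training splits each minibatch among $K$ workers, and compressing their messages is a standard way to reduce its cost. With local error feedback (Seide et al. 2014; Karimireddy et al. 2019), a worker stores what the compressor drops and adds it to its next message. The training error then decreases at the full-precision rate $1/\sqrt{KT}$ once $T\ge K^3$.

Xu, Huo, and Huang (2021) observed that EF computes a gradient at one point and, in effect, applies it at another. They called this *gradient mismatch*. In their remedy, SAEF, each worker subtracts its stored error from the model before computing a gradient. Their analysis improves a lower-order term of the convergence bound and leaves the rate unchanged. It does not settle whether stepping ahead produces a better model.

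We answer this question for convex losses with Lipschitz Hessians. The difference between the methods appears along directions in which the training loss is flat, so a convergence analysis does not see it. Our results are for constant steps, no momentum, one-way compression and a fixed compression parameter.

- **Distance from full precision.** We bound how far each method moves from uncompressed SGD run on the same samples. At the standard step size, stepping ahead squares this small distance. The bound for EF is attained, up to logarithms, by layer-wise Top-1 compression in three dimensions.
- **Test error.** For $K\le T^{1/3}$ and at least $6\log n$ epochs, we determine the worst-case excess risk of both methods up to logarithms. The worst case is over dimensions, losses and compressors. SAEF keeps the linear speedup up to $K=n^{1/8}$, while the speedup of EF is $K^{1/5}$.
- **The full step is needed.** In the same regime, stepping ahead by any fixed fraction $\theta<1$ of the error has the same worst-case rate as EF, up to logarithms.

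## 2 Local Error Feedback

We minimize the population risk $F(x)=\mathbb E_z f(x;z)$, whose minimum is $F^*$. The training set $S$ consists of $n$ independent samples, and $F_S$ is the empirical risk. At iteration $t$, worker $k$ draws $z_t^k$ uniformly from $S$, independently of all other draws.

> **Algorithm 1: error feedback with step-ahead coefficient $\theta\in[0,1]$.**
> Start from $x_0$ and $e_0^k=0$. For $t=0,\dots,T-1$:
>
> 1. Worker $k$ sets $y_t^k=x_t-\theta e_t^k$ and $\Delta_t^k=e_t^k+\eta\nabla f(y_t^k;z_t^k)$.
> 2. It sends $\mathcal C(\Delta_t^k)$ and stores $e_{t+1}^k=\Delta_t^k-\mathcal C(\Delta_t^k)$.
> 3. The server sets $x_{t+1}=x_t-\frac1K\sum_k\mathcal C(\Delta_t^k)$.
>
> Output $\hat x=\frac1T\sum_{t=1}^T x_t$.

The choice $\theta=0$ is EF and $\theta=1$ is SAEF. We write $u_t$ for full-precision SGD with the same starting point, step size and draws.

**Assumption 1 (losses).** Each $f(\cdot;z)$ is convex, and its value, gradient and Hessian are 1-Lipschitz.

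**Assumption 2 (minimizer).** $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le1$.

**Assumption 3 ($\delta$-approximate compressor).** For a fixed $\delta\in(0,1)$ and all $v$, we have $\|v-\mathcal C(v)\|^2\le(1-\delta)\|v\|^2$.

Throughout, $\ell=\log T$, and a tilde on asymptotic notation hides powers of $\ell$. Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $\delta$ and $\theta$. We assume that $T$ exceeds such a constant.

**Gradient Mismatch.** Let $\bar e_t=\frac1K\sum_ke_t^k$. The auxiliary variable $\tilde x_t=x_t-\bar e_t$ satisfies
$$\tilde x_{t+1}=\tilde x_t-\frac\eta K\sum_k\nabla f(y_t^k;z_t^k).$$
Since $\|e_{t+1}^k\|\le\sqrt{1-\delta}\,(\|e_t^k\|+\eta)$, every local error has norm at most $\rho:=2\eta/\delta$. The mismatch of worker $k$ splits into a common part and a centered part:
$$y_t^k-\tilde x_t=m_t-\theta(e_t^k-\bar e_t),\qquad m_t:=(1-\theta)\bar e_t .$$
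Consequently
$$\frac1K\sum_k\|y_t^k-\tilde x_t\|^2\le\rho^2. \tag{1}$$

## 3 How Gradient Mismatch Accumulates

Inequality (1) is the same for every $\theta$, and it suffices for the usual training-error bound (Lemma 2). What distinguishes SAEF is that $m_t=0$.

### Step Ahead

**Proposition 1.** Let Assumptions 1 and 3 hold and let $\eta\le1/4$. Then $D_t=\tilde x_t-u_t$ satisfies
$$D_{t+1}=(I-\eta H_t)D_t-\eta H_tm_t-\eta\beta_t-\eta\zeta_t, \tag{2}$$
where
$$H_t=\int_0^1\nabla^2F_S\big((1-\tau)u_t+\tau(\tilde x_t+m_t)\big)\,d\tau ,$$
$\|\beta_t\|\le\rho^2/2$, and the $\zeta_t$ are martingale differences with $\sum_{t<T}\mathbb E\|\zeta_t\|^2\le2T\rho^2/K$.

For SAEF, the only systematic force in (2) is $\beta_t$, which is of second order in $\rho$. For every other $\theta$ there is also the first-order force $H_tm_t$.

### The First-Order Force

**When is it harmful?** If $H_t$ were constant, this force would act only in curved directions, where the dynamics forget it. But gradient noise keeps changing $H_t$. A mismatch that is correlated with this noise can pump the model along a flat direction, and the displacement then persists. The next lemma limits this effect.

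**Lemma 1 (path length).** Let $0\preceq M_s\preceq I$ for $0\le s<t\le T$. Let $\|p_{t-1}\|=1$ and $p_{s-1}=(I-M_s)p_s$. For every integer $1\le J\le T$,
$$\sum_{s<t}\|M_sp_s\|\le C\ell\sqrt{T/J}+\sum_{j=1}^J\frac1j\sum_{s<t-j}\|M_{s+j}-M_s\|.$$

### Error Averaging

Xu, Huo, and Huang also average the local errors from time to time. This operation preserves $\bar e_t$ and the bound $\|e_t^k\|\le\rho$. All our upper bounds therefore hold with any averaging schedule. The lower bounds concern Algorithm 1 as written.

## 4 Theoretical Analysis

### Distance from Full-Precision Training

**Theorem 1 (SAEF).** Let Assumptions 1 and 3 hold, with $\theta=1$ and $\eta\le1/4$. For every training set and every $t\le T$,
$$\mathbb E\|x_t-u_t\|^2\lesssim\eta^6T^2+\eta^4T/K+\eta^2 .$$

**Theorem 2 (any $\theta$).** Let Assumptions 1 and 3 hold, with $K\le T^{1/3}$ and $1/T\le\eta\le\sqrt{K/T}$. Suppose some fixed point $x^*$ satisfies $\|x_0-x^*\|\le1$ and $\mathbb E\|\nabla F_S(x^*)\|^2\le(\eta T)^{-2}$. Then for every $t\le T$,
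$$\mathbb E\|x_t-u_t\|^2\lesssim\ell^2\Big(\frac{\eta^4T^{3/2}}{\sqrt K}+\eta^{8/3}T^{2/3}\Big).$$

The first term dominates when $\eta\ge K^{1/10}/\sqrt T$. In that range a standard compressor attains it.

**Theorem 3 (EF with Top-1).** Let $K\le T^{1/3}$ and $K^{1/10}/\sqrt T\le\eta\le\sqrt{K/T}$. There is a training set of 24 losses on $\mathbb R^3$ that satisfy Assumption 1, with $F_S$ minimized at $x_0$, such that EF with layer-wise Top-1 compression has
$$\mathbb E\|x_T-u_T\|\ge c\,\eta^2T^{3/4}K^{-1/4}\ell^{-5}.$$
The two layers have sizes two and one, and ties may be broken arbitrarily.

**Corollary 1.** Let $K\le T^{1/3}$ and $\eta=\sqrt{K/T}$. On the problem of Theorem 3, with the same compressor, the expected distance from the full-precision model is $\tilde\Theta((K^3/T)^{1/4})$ for EF and $O((K^3/T)^{1/2})$ for SAEF.

The proofs are in Appendices C and D.

### Test Error

Define the worst-case excess risk under the best constant step size by
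$$\mathcal R_\theta=\inf_{\eta>0}\ \sup\ \big(\mathbb EF(\hat x)-F^*\big).$$
The supremum is over all dimensions, learning problems and compressors that satisfy Assumptions 1–3.

**Theorem 4 (upper bounds).** If $K\le T^{1/3}$, then
$$\mathcal R_1\lesssim n^{-1/2}+(KT)^{-1/2}+T^{-4/7},$$
$$\mathcal R_\theta\lesssim n^{-1/2}+\ell^2K^{-1/10}T^{-1/2}\qquad\text{for all }\theta\in[0,1].$$

**Theorem 5 (lower bounds).** Let $K\le T^{1/3}$ and $KT\ge6n\log n$.

- **(a)** $\mathcal R_1\gtrsim n^{-1/2}+T^{-4/7}$.
- **(b)** For every fixed $\theta<1$, $\ \mathcal R_\theta\gtrsim n^{-1/2}+\ell^{-12}K^{-1/10}T^{-1/2}$.
- **(c)** For every fixed $\theta<1$ and $K\ge T^{1/11}$, the bound $\mathcal R_\theta=\tilde\Omega(K^{-3/28}T^{-15/28})$ holds even when the dimension is restricted to $O(n\ell^4)$.

Parts (a) and (b) use dimension $O(4^n)$. All three parts use deterministic compressors built for the purpose. We do not prove these risk lower bounds for Top-$k$.

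**Corollary 2.** For $K\le T^{1/3}$ and $KT\ge6n\log n$, the rates are as follows. The last column takes $K\approx n^{1/8}$ and $T=\lceil6(n/K)\log n\rceil$.

| Method | Worst-case excess risk | At $K\approx n^{1/8}$ |
|---|---|---|
| Full precision | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| SAEF | $\Theta(n^{-1/2}+T^{-4/7})$ | $\Theta(n^{-1/2})$ |
| EF, or any fixed $\theta<1$ | $\tilde\Theta(n^{-1/2}+K^{-1/10}T^{-1/2})$ | $\tilde\Theta(n^{-9/20})$ |

In this multi-epoch regime, with $K\le n^{1/8}$, SAEF reaches the optimal risk after $\tilde O(n/K)$ iterations. EF needs $\tilde\Omega(n/K^{1/5})$ iterations. For the parameters of the last column, part (c) shows that EF has risk $\tilde\Omega(n^{-27/56})$ even in nearly linear dimension.

Some reuse of data is necessary for these lower bounds. With fresh samples, Lemma 2 applies directly to $F$ and gives linear speedup for every $\theta$.

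The proofs are in Appendices C and E.

## 5 Related Works

The auxiliary-variable analysis of error feedback is developed by Karimireddy et al. (2019) and Stich and Karimireddy (2020). Berg Thomsen, Taylor, and Dieuleveut (2025) give tight optimization guarantees over the class of contractive compressors, which is also the class in Theorem 5. Huang et al. (2022) make the compression error negligible by compressing each vector repeatedly. Their algorithm lies outside the family studied here.

The closest work is that of Xu and Huang (2022). They introduce the coefficient $\theta$ and prove stability upper bounds for additive compressors with decaying steps. Redie, Arablouei, and Werner (2026) study a partial step ahead in federated learning. Our risk bounds cover nonlinear compressors, come with nearly matching lower bounds, and separate $\theta=1$ from every smaller coefficient.

The first-order cancellation of centered perturbations is familiar from local SGD (Woodworth et al. 2020; Yuan and Ma 2020). Drift along flat directions caused by fluctuations in curved ones appears in Blanc et al. (2020). Gupta, Balakrishnan, and Ramdas (2021) bound the path length of gradient descent on a fixed objective, whereas Lemma 1 treats changing quadratics.

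For full-precision SGD we use the stability argument of Hardt, Recht, and Singer (2016). Theorem 5 borrows two devices from stochastic convex optimization. The first is a direction that is flat on the sample and curved on the population (Shalev-Shwartz et al. 2010; Feldman 2016). The second is to record the sample in the iterate (Livni 2024; Vansover-Hager, Koren, and Livni 2025). The last two works steer the iterate with nonsmooth losses. Here the losses have bounded third derivatives, and the mismatch does the steering.

## 6 Conclusion

On convex losses with Lipschitz Hessians, stepping ahead changes the exponent of the worst-case test error under data reuse. It removes a first-order force that can move EF along directions the training loss does not control. It remains open whether Top-$k$ attains the risk lower bounds and what the exact rates are in polynomial dimension. Momentum and server-side compression are also not covered.

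## References

- Berg Thomsen, D.; Taylor, A.; Dieuleveut, A. 2025. Tight analyses of first-order methods with error feedback. arXiv:2506.05271.
- Blanc, G.; Gupta, N.; Valiant, G.; Valiant, P. 2020. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
- Boyd, S.; Vandenberghe, L. 2004. *Convex Optimization*. Cambridge University Press.
- Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS.
- Gupta, C.; Balakrishnan, S.; Ramdas, A. 2021. Path length bounds for gradient descent and flow. JMLR.
- Hardt, M.; Recht, B.; Singer, Y. 2016. Train faster, generalize better: Stability of stochastic gradient descent. ICML.
- Huang, X.; Chen, Y.; Yin, W.; Yuan, K. 2022. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS.
- Karimireddy, S. P.; Rebjock, Q.; Stich, S. U.; Jaggi, M. 2019. Error feedback fixes SignSGD and other gradient compression schemes. ICML.
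- Livni, R. 2024. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS.
- Redie, D. K.; Arablouei, R.; Werner, S. 2026. SA-PEF: Step-ahead partial error feedback for efficient federated learning. arXiv:2601.20738.
- Seide, F.; Fu, H.; Droppo, J.; Li, G.; Yu, D. 2014. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech.
- Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; Sridharan, K. 2010. Learnability, stability and uniform convergence. JMLR.
- Stich, S. U.; Karimireddy, S. P. 2020. The error-feedback framework. arXiv:1909.05350.
- Vansover-Hager, S.; Koren, T.; Livni, R. 2025. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.
- Woodworth, B.; et al. 2020. Is local SGD better than minibatch SGD? ICML.
- Xu, A.; Huang, H. 2022. Detached error feedback for distributed SGD with random sparsification. ICML.
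- Xu, A.; Huo, Z.; Huang, H. 2021. Step-ahead error feedback for distributed training with compressed gradient. AAAI.
- Yuan, H.; Ma, T. 2020. Federated accelerated stochastic gradient descent. NeurIPS.

## A Update of the Auxiliary Variable

**Proof of Proposition 1.** Put $g_t^k=\nabla f(y_t^k;z_t^k)-\nabla f(u_t;z_t^k)$, so that $D_{t+1}=D_t-\frac\eta K\sum_kg_t^k$.

The points $y_t^k$ have mean $\tilde x_t+m_t$, and their mean squared distance from it is at most $\rho^2$. Expand $\nabla F_S$ about this mean. The linear terms cancel, which gives
$$\frac1K\sum_k\nabla F_S(y_t^k)-\nabla F_S(u_t)=H_t(D_t+m_t)+\beta_t,\qquad\|\beta_t\|\le\rho^2/2 .$$
The left side is the conditional mean of $\frac1K\sum_kg_t^k$. Letting $\zeta_t$ be the deviation from that mean proves (2).

Set $P_t=\frac1K\sum_k\|g_t^k\|^2$. The draws are conditionally independent, so $\mathbb E\|\zeta_t\|^2\le\mathbb EP_t/K$. Co-coercivity gives $\langle g_t^k,y_t^k-u_t\rangle\ge\|g_t^k\|^2$. Together with (1), this yields
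$$\|D_{t+1}\|^2\le\|D_t\|^2-2\eta P_t+2\eta\rho\sqrt{P_t}+\eta^2P_t\le\|D_t\|^2-\frac\eta2P_t+\eta\rho^2 .$$
Summing gives $\sum_{t<T}P_t\le2T\rho^2$. ∎

The next estimate is standard. It also holds for $u_t$, which is the case $\mathcal C=\mathrm{id}$.

**Lemma 2.** Let Assumptions 1 and 3 hold, let $\eta\le1/4$, and put $\sigma^2=2\eta^2/K+2\eta\rho^2$. If $x$ is determined before the draws of iteration $t$, then
$$2\eta\,\mathbb E[F_S(\tilde x_{t+1})-F_S(x)]\le\mathbb E\|\tilde x_t-x\|^2-\mathbb E\|\tilde x_{t+1}-x\|^2+\sigma^2. \tag{3}$$

*Proof.* Write $v=\tilde x_{t+1}-\tilde x_t$. Apply smoothness and convexity at each $y_t^k$, average over $k$, and use (1):
$$F_S(\tilde x_{t+1})-F_S(x)\le\Big\langle\frac1K\sum_k\nabla F_S(y_t^k),\tilde x_{t+1}-x\Big\rangle+\|v\|^2+\rho^2 .$$
The averaged gradient equals $-v/\eta-\varepsilon$, where $\varepsilon$ is conditionally centered and $\mathbb E\|\varepsilon\|^2\le1/K$. Multiply by $2\eta$ and use
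$$-2\langle v,\tilde x_{t+1}-x\rangle=\|\tilde x_t-x\|^2-\|\tilde x_{t+1}-x\|^2-\|v\|^2.$$
The claim follows because $\mathbb E\langle\varepsilon,\tilde x_t-x\rangle=0$, $\ -2\eta\langle\varepsilon,v\rangle\le2\eta^2\|\varepsilon\|^2+\|v\|^2/2$, and $2\eta\le1/2$. ∎

## B Lemmas

**Proof of Lemma 1.** We have $\|p_{s-1}\|^2\le\|p_s\|^2-\langle p_s,M_sp_s\rangle$. Hence $\|p_s\|\le1$ and $\sum_s\langle p_s,M_sp_s\rangle\le1$.

The term $s=t-1$ contributes at most 1. Fix $s<t-1$ and put $J_s=\min(J,t-1-s)$. Unrolling the recursion gives
$$p_s=(I-M_s)^{J_s}p_{s+J_s}+\sum_{j=1}^{J_s}(I-M_s)^{j-1}(M_s-M_{s+j})p_{s+j}.$$
Let $\Pi$ project onto the eigenspaces of $M_s$ with eigenvalue above $\ell/J_s$. On its range, $(I-M_s)^{J_s}$ has norm at most $1/T$. Also $x(1-x)^{j-1}\le1/j$ on $[0,1]$. Therefore
$$\|M_s\Pi p_s\|\le\frac1T+\sum_{j\le J_s}\frac{\|M_{s+j}-M_s\|}j,\qquad\|M_s(I-\Pi)p_s\|\le\sqrt{\frac\ell{J_s}\langle p_s,M_sp_s\rangle}.$$
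Sum over $s$. By Cauchy–Schwarz, the terms of the second kind total at most
$$\Big(\sum_s\ell/J_s\Big)^{1/2}\le\sqrt{\ell(T/J+1+\ell)}\lesssim\ell\sqrt{T/J}.\qquad∎$$

**Lemma 3 (increments).** Under the hypotheses of Theorem 2, for $1\le j\le T$,
$$\sum_{s=0}^{T-j}\big(\mathbb E\|\tilde x_{s+j}-\tilde x_s\|^2\big)^{1/2}\lesssim\sqrt\ell\,\big(\eta T\sqrt{j/K}+j\big).$$
The same bound holds for $u_t$.

*Proof.* The hypotheses give $\eta K\le1$. Hence $\sigma^2\lesssim\eta^2/K$ and $T\sigma^2\lesssim1$.

Let $R^2=\max_{t\le T}\mathbb E\|\tilde x_t-x^*\|^2$, and define
$$\phi_t=\mathbb E[F_S(\tilde x_t)-F_S(x^*)]+\frac R{\eta T}.$$
Convexity at $x^*$ and Cauchy–Schwarz give $\phi_t\ge0$. Summing (3) with $x=x^*$ gives $R^2\le1+T\sigma^2+2R$, so $R\lesssim1$. The same sum then gives $\sum_{t=0}^T\phi_t\lesssim1/\eta$.

Let $A_s=\mathbb E\|\tilde x_{s+j}-\tilde x_s\|^2$. Summing (3) over $j$ steps with $x=\tilde x_s$ gives
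$$A_s\le j\sigma^2+2\eta\sum_{i=1}^j(\phi_s-\phi_{s+i}).$$
In the sum $\sum_{s=0}^{T-j}(s+j)(\phi_s-\phi_{s+i})$, every $\phi_t$ has coefficient at most $2j$. Thus
$$\sum_s(s+j)A_s\lesssim T^2j\sigma^2+j^2.$$
Cauchy–Schwarz with $\sum_s1/(s+j)\le1+\ell$ finishes the proof. ∎

## C Proofs of the Upper Bounds

Given the sequence $H_t$, recursion (2) is linear. Write $D_t=D_t^m+D_t^\beta+D_t^\zeta$, with one summand for each forcing term.

The matrices $I-\eta H_t$ have norm at most 1 and are determined before the draws of iteration $t$. Proposition 1 therefore gives
$$\|D_t^\beta\|\le\eta T\rho^2/2,\qquad\mathbb E\|D_t^\zeta\|^2\le2\eta^2T\rho^2/K .$$
Since $\|x_t-\tilde x_t\|\le\rho$, we obtain
$$\mathbb E\|x_t-u_t\|^2\lesssim\mathbb E\|D_t^m\|^2+\eta^6T^2+\eta^4T/K+\eta^2. \tag{4}$$

**Proof of Theorem 1.** For $\theta=1$ we have $D_t^m=0$ in (4). ∎

**Proof of Theorem 2.** Under the hypotheses, the last three terms of (4) are within the claimed bound.

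Take $M_s=\eta H_s$, and let $p_{t-1}$ be a unit vector in the direction of $D_t^m$. With $p_s$ as in Lemma 1,
$$\|D_t^m\|=-\sum_{s<t}\langle M_sp_s,m_s\rangle\le\rho\sum_{s<t}\|M_sp_s\|.$$
The Lipschitz Hessian gives
$$\|H_{s+j}-H_s\|\le\tfrac12\|u_{s+j}-u_s\|+\tfrac12\|\tilde x_{s+j}-\tilde x_s\|+\rho .$$
Apply Lemma 1 to each sample path, and then Minkowski's inequality and Lemma 3:
$$\big(\mathbb E\|D_t^m\|^2\big)^{1/2}\lesssim\eta\ell\Big(\sqrt{T/J}+\eta^2T\sqrt{J/K}+\eta J+\eta^2T\Big).$$
Choose
$$J=\Big\lfloor\min\Big\{\frac{\sqrt K}{\eta^2\sqrt T},\ (T/\eta^2)^{1/3}\Big\}\Big\rfloor\in[1,T].$$
The first three terms in the parentheses are $O(\eta T^{3/4}K^{-1/4}+(\eta T)^{1/3})$. So is the fourth, because $\eta\le\sqrt{K/T}\le(KT)^{-1/4}$. Squaring proves the theorem. ∎

**Proof of Theorem 4.** Consider full-precision runs on two training sets that differ in one sample. A minibatch gradient step on common samples is nonexpansive. Each draw of the changed sample adds at most $2\eta/K$ to the distance between the runs. Their expected distance is thus at most $2\eta T/n$.

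By the usual exchange of one sample, this also bounds the expected generalization gap of $\hat u=\frac1T\sum_{t=1}^Tu_t$. Adding the training bound from (3) gives
$$\mathbb EF(\hat u)-F^*\lesssim\frac1{\eta T}+\frac\eta K+\frac{\eta T}n. \tag{5}$$
Smoothness gives $\|\nabla F(\hat u)\|^2\le2(F(\hat u)-F^*)$, and therefore
$$F(\hat x)-F^*\le2(F(\hat u)-F^*)+\|\hat x-\hat u\|^2 .$$

For SAEF, apply Theorem 1 with $\eta=\min\{T^{-3/7},\sqrt{K/T},\sqrt n/T\}$.

For general $\theta$, apply Theorem 2 with $\eta=\min\{K^{1/10}/\sqrt T,\sqrt n/T\}$. Its hypothesis holds because $\mathbb E\|\nabla F_S(x^*)\|^2\le1/n$. ∎

When $KT\ge n$ and $K\le T^{1/3}$, inequality (5) with $\eta=\sqrt n/T$ gives the full-precision upper bound in Corollary 2.

## D Lower Bound for Top-1

### Tools for Both Lower Bounds

Call a function *regular* if it is convex and $C^3$, and its first three derivatives are bounded in operator norm by an absolute constant. A sufficiently small absolute multiple of a regular function satisfies Assumption 1.

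**Lemma 4 (extension).** Let $g\ge0$ be regular on the ball of radius $1/2$, with $g(0)=0$. There is a regular $\hat g\ge0$ on the whole space that equals $g$ on the ball of radius $1/8$.

*Proof.* Take a smooth $\chi\ge0$ that equals 1 on $[0,1/4]$ and 0 on $[1/3,\infty)$. Take a smooth convex $\Psi$ that vanishes on $[0,1/8]$, has $\Psi',\Psi''\ge1$ on $[1/4,1/3]$, and is affine on $[1/2,\infty)$. Set
$$\hat g(x)=\chi(\|x\|)g(x)+C\,\Psi(\|x\|).$$
On the annulus $1/4\le\|x\|\le1/3$, the first term has bounded Hessian and the second has Hessian at least $CI$. Elsewhere both Hessians are positive semidefinite. So $\hat g$ is convex for a large absolute $C$. None of the derivative bounds depends on the dimension. ∎

If $\hat g$ is regular and $0<\lambda\le1$, then $\lambda^3\hat g(\cdot/\lambda)$ is regular. For $\lambda\in[K^{-2/5},1]$, define
$$\nu=\ell^{-2}\sqrt{K/T},\qquad\eta_*=\lambda\nu,\qquad h=\lambda^2\nu,\qquad B=\frac\nu{\sqrt{Kh}},\qquad B'=4B\sqrt\ell .$$
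A step of size $\eta_*$ on $\lambda^3\hat g(x/\lambda)+\langle\xi,x\rangle$ changes $x/\lambda$ by $-h\nabla\hat g-\nu\xi$. We call $x/\lambda$ the *rescaled* variable. For $K\le T^{1/3}$, direct substitution gives
$$hTB^2=\ell^{-4},\qquad\frac\nu B\le\frac1\ell,\qquad\frac{hB}\nu\le T^{-1/4},\qquad\frac K{hT}\le\frac{\ell^2}{T^{1/15}},\qquad\frac B{hT\nu}\le\frac{\ell^3}{T^{1/4}}. \tag{6}$$
All $o(\cdot)$ terms below are as $T\to\infty$, uniformly in $K$, $\lambda$ and $t$.

### Proof of Theorem 3

**The instance.** Write $\eta=\lambda\sqrt{K/T}$, so that $\lambda\in[K^{-2/5},1]$. The layers are $(x^1,x^2)$ and $w$, and the run starts at 0. Let $g(d,w)=d^2/(2(1+w))$, and use the loss
$$\ell^{-2}\Big[\lambda^3\hat g\Big(\frac{x^1-x^2}\lambda,\frac w\lambda\Big)+\xi^1x^1+\xi^2x^2\Big].$$
Twenty training points have $\xi=0$. The other four have $\xi=\pm(1,1)$ and $\xi=\pm(1,0)$.

We work in rescaled variables. Let $d_t$ and $\tilde d_t$ be the values of $x^1-x^2$ at the server model and at the auxiliary variable. Put $\mu_t=d_t-\tilde d_t$ and $r_t=d_t/(1+w_t)$.

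While the iterates stay where $\hat g=g$, a worker adds $hr_t(1,-1)+\nu\xi$ to the first layer of its error before compressing. Hence
$$\tilde d_{t+1}=\tilde d_t-2hr_t-\nu\bar\xi_t,\qquad w_{t+1}=w_t+hr_t^2/2. \tag{7}$$
Here $\bar\xi_t$ is the average of $\xi^1-\xi^2$ over the workers. It has mean 0 and variance $1/(12K)$.

**A priori bounds.** Define $d^\circ_0=0$ and $d^\circ_{t+1}=(1-2h)d^\circ_t-\nu\bar\xi_t$. Each $d_t^\circ$ is sub-Gaussian with variance proxy $B^2$. For $t\ge T/2$ its variance is $(1+o(1))B^2/48$, so Hölder's inequality gives $\mathbb E|d_t^\circ|\ge cB$.

Stop the run if $|d_t^\circ|$ exceeds $B'$. This has probability at most $2T^{-7}$. The stopped quantities are bounded, so stopping has a negligible effect on every expectation below.

Top-1 leaves one error coordinate equal to zero. At the next step, the unsent entry is no larger than the fresh input to that coordinate. So the new error has size at most $\nu+h|r_t|$, and at most $h|r_t|$ if $\xi=0$.

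Suppose $|r_s|\le2B'$ for all $s<t$. Then $0\le w_t\le32/\ell^3$ and $|\mu_t|\le2\nu$. Since $r_s-\tilde d_s=\mu_s-w_sr_s$, equations (6) and (7) give
$$|\tilde d_t-d_t^\circ|\le\max_{s<t}|r_s-\tilde d_s|=o(B).$$
It follows that $r_t=d_t^\circ+o(B)$, so $|r_t|\le2B'$, and the induction continues up to the stopping time. In particular, the iterates stay where $\hat g=g$, and $|r_{t+1}-r_t|\le6\nu$. The same bounds hold for full precision, where $\mu_t=0$.

**The mismatch opposes the fluctuation.** Suppose $|r_{t-1}|>12\nu$. Then $r_t$ has the same sign as $r_{t-1}$, and $|r_{t-1}|<2|r_t|$. Consider one worker's error $e$ after iteration $t$. There are three cases.

- Its draws at $t-1$ and $t$ are $0$ and $\pm(1,1)$. Both input entries are $\pm\nu+O(hB')$, with a common sign. Their difference is $2hr_t$ plus a term of size at most $h|r_{t-1}|$, so it has the sign of $r_t$. For either sign of the draw, Top-1 leaves $e^1-e^2=-\nu\operatorname{sign}(r_t)+O(hB')$.
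- Both draws are nonzero. Then $|e^1-e^2|\le\nu+O(hB')$.
- In every other case, $|e^1-e^2|=O(hB')$.

Let $\pi_t$ and $\pi_t'$ be the fractions of workers in the first two cases. The average of $e^1-e^2$ is $\mu_{t+1}$, so by (6),
$$\mu_{t+1}r_{t+1}\le-\nu(\pi_t-\pi_t')\,|d^\circ_{t-1}|+o(\nu B).$$
This also holds when $|r_{t-1}|\le12\nu$, because $\nu^2=o(\nu B)$.

The fractions are independent of $d^\circ_{t-1}$, and $\mathbb E(\pi_t-\pi_t')=\frac5{72}-\frac2{72}=\frac1{24}$. Therefore
$$\sum_{t<T}\mathbb E[\mu_tr_t]\le-cT\nu B. \tag{8}$$

**An energy identity.** Let $\Phi_t=\tilde d_t^2+4(1+w_t)^2$. Using (7) and $\tilde d_t=(1+w_t)r_t-\mu_t$, we find
$$\Phi_{t+1}-\Phi_t=4h\mu_tr_t+\nu^2\bar\xi_t^2-2\nu\bar\xi_t(\tilde d_t-2hr_t)+4h^2r_t^2+h^2r_t^4 .$$
The third term is a martingale difference. Full precision satisfies the same identity, with $\mu_t=0$ and the same $\bar\xi_t$. Subtracting the two identities and applying (8) gives
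$$4\,\mathbb E\big[(1+w_T)^2-(1+w_T^{\rm full})^2\big]\le-c\,hT\nu B+O(Th^2B'^2+B'^2).$$
By (6), the remainder is $o(hT\nu B)$. Hence $\mathbb E|w_T-w_T^{\rm full}|\gtrsim hT\nu B$. In the original units this is
$$\lambda hT\nu B=\eta^2T^{3/4}K^{-1/4}\ell^{-5}.\qquad∎$$

## E Proof of Theorem 5

### Two Elementary Bounds

Let $\epsilon=n^{-1/2}$. Consider the loss $c(\epsilon\sqrt{1+x^2}-zx)$ with $x_0=0$, where $z=\pm1$ has mean $\epsilon/2$ or $-\epsilon/2$. The minimizer is $\pm1/\sqrt3$, and an output of the wrong sign costs $\Omega(\epsilon)$. The two laws of $S$ have bounded Kullback–Leibler divergence. So every algorithm has excess risk $\Omega(n^{-1/2})$ on one of them. This proves the whole theorem when $n<T$, and from now on we assume $n\ge T$.

Next take the loss $c\min\{1,(\eta T)^{-1}\}\sqrt{1+x^2}$, with $x_0=1$ and no compression. The iterates move by at most $c$, so
$$F(\hat x)-F^*\gtrsim\min\{1,(\eta T)^{-1}\}. \tag{9}$$

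Each construction below has a target step size $\eta_*$. For a small absolute constant $c_0$, step sizes $\eta<\eta_*/c_0$ are handled by (9), which gives $\Omega(1/(\eta_*T))$. We therefore assume $\eta\ge\eta_*/c_0$.

### The Common Construction

A sample $z=(i,s)$ is uniform on $\{1,\dots,2n\}\times\{\pm1\}$. The parameters are $a,w\in\mathbb R^m$, a scalar $b$, a register $o\in\mathbb R^{2n}$ and a scalar clock $\kappa$. All of them start at zero. Each set $A'\subseteq\{1,\dots,2n\}$ is assigned a unit vector $v_{A'}\in\mathbb R^m$. The loss is
$$c_0P_i(w)+\frac{\eta_*}\eta\Big[G(a,b,w)+sb+\sqrt{1+\|o-\mathbf 1_i/2\|^2}+\sqrt{1+(\kappa-1/2)^2}\Big],$$
where $\mathbf 1_i$ is the $i$-th basis vector. The functions $G$ and $P_i$ will be regular, nonnegative and zero at the origin. Assumptions 1 and 2 then hold, and
$$F(x)-F^*\ge c_0\,\mathbb E_iP_i(w). \tag{10}$$

Let $A$ be the set of indices $i$ that occur in $S$. At least half of all indices lie outside $A$. The block $w$ will move along $v_A$, in a range where $\nabla P_i=0$ for every $i\in A$. Thus the penalty $P_i$ does not affect training.

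Let $t_0=\lfloor T/2\rfloor$. Since $KT\ge6n\log n$, every training point is drawn before iteration $t_0$, except with probability $ne^{-Kt_0/n}\le1/n$.

With probability at least $0.99$, the mean $\bar s$ of the signs in $S$ satisfies $|\bar s|\le10/\sqrt n$. We fix such an $S$, and all expectations below are conditional on it. Let $\bar\xi_t$ be the mean of the $K$ signs drawn at iteration $t$.

**The compressor.** It leaves an error only in the block $a$, so all other blocks of its input $\Delta$ are exact scaled gradients. From these it reads two things.

- The clock entry of $\Delta$ is deterministic and strictly increasing in $t$. It therefore reveals whether $t\ge t_0$.
- Each register update is a convex combination of $o$ and the points $\mathbf 1_i/2$ just drawn. So the entries of $o$ lie in $[0,1/2)$ and are positive exactly at the indices seen so far. Once all training points have been seen, the register block of $\Delta$ has support $A$.

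Given a scalar function $\varphi$, define $\mathcal C(\Delta)=\Delta-\varphi(\Delta_b)v_{A'}$. Here $A'$ is the support of the register block, and the subtraction is in the block $a$. This rule applies when the clock indicates $t\ge t_0$ and $|\varphi(\Delta_b)|\le\sqrt{1-\delta}\,|\Delta_b|$. In all other cases $\mathcal C(\Delta)=\Delta$. This defines a deterministic compressor that satisfies Assumption 3.

In parts (a) and (b), take $m=4^n$, let the $v_{A'}$ be the standard basis, and set
$$P_i(w)=\Big(1+\sum_{A'\not\ni i}w_{A'}^2\Big)^{1/2}-1.$$
If the $w$ block of the output is $\hat w\,v_A$ with $|\hat w|\le1$, then (10) gives
$$F(\hat x)-F^*\gtrsim\hat w^2. \tag{11}$$

### Part (a)

Take $\eta_*=T^{-3/7}$ and $\varphi(\Delta_b)=\sqrt{1-\delta}\,\Delta_b$. Let $G$ be the extension, by Lemma 4, of
$$\sum_{A'}\frac{a_{A'}^2}{2(1+w_{A'})}.$$
This sum is separable, so its derivative bounds do not depend on $m$.

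Work on the event $\mathcal E$ that all training points are seen before $t_0$. Only the coordinates $a_A$ and $w_A$ of these two blocks are active, and we drop the subscript.

Under SAEF, the workers' query values of $a$ average to the auxiliary value $\tilde a$. The gradient in $a$ is linear in $a$, so $\tilde a$ stays zero. For $t>t_0$, worker $k$ therefore queries $a=\sqrt{1-\delta}\,\eta_*(\bar\xi_{t-1}-s_{t-1}^k)$. Hence
$$w_{t+1}=w_t+\frac{(1-\delta)\eta_*^3(1-\bar\xi_{t-1}^2)}{2(1+w_t)^2}.$$
In particular $0\le w_t\le T^{-2/7}$, and all queries lie where the extension equals the original function.

We have $K\ge6\log n\ge2$, so $\mathbb E(1-\bar\xi_t^2)=(1-1/K)(1-\bar s^2)\ge1/3$. It follows that $\mathbb E[\hat w\mathbf 1_{\mathcal E}]\gtrsim\eta_*^3T=T^{-2/7}$.

By (11) and Jensen's inequality, the excess risk is $\Omega(T^{-4/7})$. Since $1/(\eta_*T)=T^{-4/7}$, inequality (9) covers the smaller step sizes. ∎

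### Pumping When $\theta<1$

Use the parameters of Appendix D. Let $G=\lambda^3\hat g(\cdot/\lambda)$, where
$$g(a,b,w)=\frac{\|a\|^2}2+\frac{(b-\langle w,a\rangle)^2}{2(1-\|w\|^2)}=\frac12\binom ab^{\!\top}\begin{pmatrix}I&w\\w^\top&1\end{pmatrix}^{-1}\binom ab .$$
The matrix-fractional function is jointly convex (Boyd and Vandenberghe 2004, Example 3.4), and the matrix here is affine in $w$. So $g$ is convex. It is a smooth function of $\|a\|^2$, $b$, $\langle w,a\rangle$ and $\|w\|^2$, so it is regular on the ball of radius $1/2$.

In rescaled variables, set $\alpha=\nu/(B\ell)\le\ell^{-2}$ and
$$\varphi(\Delta_b)=\frac\alpha{1-\theta}\cdot\frac{\Delta_b-\nu\operatorname{sign}\Delta_b}h .$$

**Lemma 5.** Put $\Gamma=\lambda^2K^{3/4}T^{-1/4}\ell^{-6}$. Suppose that $\nabla P_i(\tau v_A)=0$ for all $i\in A$ and $|\tau|\le192\ell\Gamma$. Then there is an event $\mathcal E$ on which, in the original units, the block $w$ equals $w_tv_A$ with $|w_t|\le192\ell\Gamma$. Moreover, $\mathbb E[\hat w\mathbf 1_{\mathcal E}]\ge c\Gamma$.

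*Proof.* We use rescaled variables. Define $b_0^\circ=0$ and $b_{t+1}^\circ=(1-h)b_t^\circ-\nu\bar\xi_t$. By (6) and $n\ge T$,
$$|\mathbb Eb_t^\circ|\le10B\sqrt{K/(hn)}=o(B).$$
The centered variable is sub-Gaussian with variance proxy $B^2$.

Let $\mathcal E$ be the event that all training points are seen before $t_0$ and that $|b_t^\circ|\le B'$ for all $t\le T$. Then $\Pr(\mathcal E^c)\le2/T$. We work on $\mathcal E$.

*The dynamics.* If $a$ and $w$ are multiples of $v_A$, then so are their gradients. We therefore treat them as scalars. Put
$$r=\partial_bg=\frac{b-wa}{1-w^2},\qquad q=\partial_ag=a-wr .$$
Then $r=b-wq$ and $\partial_wg=-rq$.

A worker's input has $\Delta_b=hr_t+\nu s$. As long as $|r_t|\le2B'$, we have $h|r_t|<\nu/2$, and hence $\varphi(\Delta_b)=\alpha r_t/(1-\theta)$. This value is $O(\nu/\sqrt\ell)$, so it passes the compressor's size test. It is also the same for all workers, so they all query the same point.

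Up to time $t_0$ we have $a=w=0$ and $r_t=b_t=b_t^\circ$. For $t>t_0$, the query value is $a_t=\tilde a_t+\alpha r_{t-1}$, and
$$\begin{aligned}
\tilde a_{t+1}&=(1-h)\tilde a_t-h(\alpha r_{t-1}-w_tr_t),\\
b_{t+1}&=(1-h)b_t+hw_tq_t-\nu\bar\xi_t,\\
w_{t+1}&=w_t+hr_tq_t .
\end{aligned}$$

*A priori bounds.* Suppose $|r_s|\le2B'$ and $|q_s|\le6\alpha B'$ for all $s<t$. Then for $s\le t$,
$$|w_s|\le W:=12hT\alpha B'^2=192\alpha/\ell^3\le\alpha/2 .$$
The recursions give $|\tilde a_t|\le3\alpha B'$, $\ |a_t|\le5\alpha B'$ and $|b_t-b_t^\circ|\le6\alpha WB'$. The formulas for $r$ and $q$ then give the same two bounds at time $t$. By induction they hold throughout, and the queries stay where $\hat g=g$.

*Linearization.* These bounds give $r_t=b_t^\circ+O(\alpha WB')$. For $t>t_0$ they also give $q_t=q_t^\circ+O(WB')$, where
$$q_t^\circ=\alpha\Big(b_{t-1}^\circ-h\sum_{j=0}^{t-t_0-2}(1-h)^jb_{t-2-j}^\circ\Big).$$
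Thus $r_tq_t=b_t^\circ q_t^\circ+O(\alpha B^2/\ell^2)$ on $\mathcal E$.

For $t-j\ge t_0$, the recursion for $b^\circ$ gives $\mathbb E[b_t^\circ b_{t-j}^\circ]=(1-h)^jB^2/2+o(B^2)$. Consequently
$$\mathbb E[b_t^\circ q_t^\circ]\ge\frac{\alpha B^2}2\Big(1-h\sum_{j\ge0}(1-h)^{2j}-o(1)\Big)=\Big(\frac14-o(1)\Big)\alpha B^2 .$$
The $L^2$ norm of $b_t^\circ q_t^\circ$ is $O(\alpha B^2)$, so restricting to $\mathcal E$ changes this expectation by $o(\alpha B^2)$.

Summing the recursion for $w$ and averaging over $t$ gives $\mathbb E[\hat w\mathbf 1_{\mathcal E}]\gtrsim hT\alpha B^2=\alpha/\ell^4$. To return to the original units, note that $\lambda\alpha/\ell^4=\Gamma$ and $\lambda W=192\ell\Gamma$. ∎

### Part (b)

Take $\lambda=K^{-2/5}$. Lemma 5, inequality (11) and Jensen's inequality give excess risk at least
$$c\Gamma^2=cK^{-1/10}T^{-1/2}\ell^{-12}.$$
For the smaller step sizes, (9) gives $c/(\eta_*T)=c\ell^2K^{-1/10}T^{-1/2}$. ∎

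### Part (c)

We change only the vectors $v_{A'}$ and the penalty. Put $\Lambda=8\cdot192\,\ell\Gamma$, which is at most 1. Choose $\gamma=\Theta(1/\ell)$ so that the conclusion of Lemma 5 reads $\mathbb E[\hat w\mathbf 1_{\mathcal E}]\ge2\gamma\Lambda$.

By Hoeffding's inequality and a union bound, normalized random sign vectors in dimension $m=O(n/\gamma^4)$ give $4^n$ unit vectors whose pairwise inner products are at most $\gamma^2/2$ in absolute value. Define
$$g_i(w)=\gamma^2\sum_{A'\not\ni i}\big(\langle v_{A'},w\rangle-\gamma\big)_+^4 .$$
Suppose $N$ terms are nonzero at a point of the unit ball. The sum of their vectors then has squared norm at least $(N\gamma)^2$ and at most $N+N^2\gamma^2/2$. Hence $N\le2/\gamma^2$, and $g_i$ is regular on that ball.

Set $P_i=\Lambda^3\hat g_i(\cdot/\Lambda)$. For $i\in A$, its gradient vanishes on the segment $\{\tau v_A:|\tau|\le\Lambda/8\}$, so Lemma 5 applies. For $i\notin A$, on the event $\mathcal E$,
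$$P_i(\hat wv_A)\ge\Lambda^3\gamma^2(\hat w/\Lambda-\gamma)_+^4 .$$
By (10) and Jensen's inequality, the excess risk is at least $c\Lambda^3\gamma^6=\tilde\Omega(\Gamma^3)$.

Finally, choose $\lambda=(T/K^{11})^{1/28}$. This lies in $[K^{-2/5},1]$ because $K\ge T^{1/11}$. With this choice, both $\Gamma^3$ and $1/(\eta_*T)$ are $\tilde\Omega(K^{-3/28}T^{-15/28})$. The total dimension is $O(n\ell^4)$. ∎
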